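\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\extR}{\bar{\R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{Low-rank quasi-concave programs can be solved exactly\\ in smoothed polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciripoi, L\"ohne and Wei{\ss}ing \cite{clw} gave correct and finite algorithms for minimizing $f(Px)$ over a polyhedron, where $f$ is a quasi-concave function of $q$ variables. The problem is NP-hard already for $q=2$. We strengthen finiteness to a smoothed polynomial bound. Our algorithm only compares function values, and it solves every rational instance covered by \cite{clw} exactly. Let $q$ be fixed and let the argument of $f$ undergo a random linear perturbation of size $\sigma$. Then, with probability $1-\delta$, the running time is polynomial in the input length, $1/\sigma$ and $1/\delta$. This holds for every quasi-concave function and every rational polyhedron, whereas the smoothed bound of Kelner and Nikolova \cite{kn} concerns polytopes with small integer vertices. The number of comparisons grows at most like $\sigma^{-2q}$, and we show that order $\sigma^{-(q-1)/2}$ is unavoidable.

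\medskip\noindent
{\bf Keywords:} global optimization, quasi-concave minimization, multiplicative programming, DC programming, smoothed analysis

\medskip\noindent
{\bf MSC 2020 Classification:} 90C26, 90C60, 52B55
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{qcp}\tag{QCP}
 \min f(Px)\quad\text{s.t.}\quad Ax\geq b,
\end{equation}
in which $f\colon\R^q\to\extR:=\R\cup\{\pm\infty\}$ is quasi-concave. The rank $q$ is fixed, while the numbers of variables and constraints are arbitrary. Ciripoi, L\"ohne and Wei{\ss}ing solve \eqref{qcp} by two Benson-type algorithms. Their main result \cite[Theorems 9 and 16, Corollary 22]{clw} is that these algorithms are correct and finite. No running time is given, and the following classes from \cite{clw} show that a polynomial worst-case bound cannot be expected.

\begin{example}[Linear multiplicative programming]\label{ex:lmp}
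Let $f(y)=y_1\cdots y_q$ on $\R^q_+$ and $f=-\infty$ elsewhere, and let $Px$ be positive for all feasible $x$. This problem is NP-hard for $q=2$ \cite{matsui}.
\end{example}

\begin{example}[DC programming with a polyhedral component]\label{ex:dc}
Let $F$ be polyhedral convex and $G$ be convex. Minimizing $F-G$ means minimizing the concave function $(y,t)\mapsto t-G(y)$ over the epigraph of $F$, which may be given as a projection of a polyhedron. Already the objective $t-y^2$ with $y\in\R$ leads to an NP-hard problem \cite{pv}.
\end{example}

We prove that hard instances are rare in the neighborhood of any instance. Replace $f(y)$ by $f(Ty)$, where the $q\times q$ matrix $T$ arises from the identity by adding uniform noise of size $\sigma$ to each entry. Let $L$ be the encoding length of $A$, $b$, $P$. With probability at least $1-\delta$, our algorithm stops after
\[
 O\big(L^{10q+2}(\sigma\delta)^{-2q}\big)
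\]
comparisons of function values and polynomially many bit operations (Theorem~\ref{thm:main}). The bound needs no continuity, monotonicity or scaling property of $f$, and it involves no diameter or condition number of the feasible set. Correctness does not depend on the perturbation. A similar bound holds for random translations of the argument of $f$.

The algorithm maintains a parallelepiped in $\R^q$ that contains all remaining candidates. It subdivides this set, discards the cells that cannot improve the incumbent, and fits a new parallelepiped around the remaining candidates. The analysis has two parts. First, for any polytope $Z$ fixed in advance, a random instance is likely to keep its optimal value when the feasible image is enlarged by a small copy of $Z$ attached at a suitable vertex. Secondly, we construct one polytope $Z$, independent of $f$, for which this property forces the remaining candidates into a thin slab in every iteration.

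Polynomial results for \eqref{qcp} have so far been of three kinds. Approximation schemes are known for objectives with monotonicity and scaling properties \cite{gr,ms}. Exact algorithms are known for special feasible sets, such as polytopes with few edge directions \cite{or,sg} and comonotone sets \cite{hll}. The third kind, and the closest to ours, belongs to smoothed analysis \cite{st}. Kelner and Nikolova \cite{kn} randomly rotate the subspace on which the objective depends, and bound the expected number of vertices of the projected polytope. Their bound is polynomial for polytopes with polynomially bounded integer vertices. Smoothed bounds on the number of Pareto optima \cite{rt,br} likewise concern sets of small integer vectors. We know of no earlier smoothed polynomial bound for \eqref{qcp} over general polyhedra. Vertex counting cannot give our result, because an invertible $T$ does not change the number of vertices of the image.

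Our statement is a tail bound, which is the notion of polynomial smoothed complexity of Beier and V\"ocking \cite{bv}. Proposition~\ref{prop:iso} plays the role of the isolation lemmas in \cite{mvv,bv}. Its proof resembles the sliding arguments for elliptic equations, see e.g.\ \cite{savin}. Bounding a cell by its vertices is standard \cite{ht}, the exchange of simplex vertices is taken from Lenstra \cite{lenstra}, and the summands of $Z$ are in the spirit of floating bodies \cite{bl}.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:form} states the assumptions and the main theorem. The algorithm is presented in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:smooth}. Section~\ref{sec:lower} contains the lower bound.

\section{Preliminaries}\label{sec:prel}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $q$ only, unless stated otherwise. We assume $A\in\Z^{m\times n}$, $b\in\Z^m$ and $P\in\Z^{q\times n}$; rational data can be scaled. Let
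\[
 S:=\{x\in\R^n\mid Ax\geq b\},\qquad P[S]:=\{Px\mid x\in S\}.
\]
The encoding length $L$ is the sum of $1+\lceil\log_2(1+|a|)\rceil$ over all entries $a$ of $A$, $b$, $P$. We set $D:=2^L$ and
\[
 \Lambda:=\{p/d\mid p\in\Z^q,\ \|p\|_\infty\leq D,\ d\in\{1,\dots,D\}\}.
\]

A function $f\colon\R^q\to\extR$ is \emph{quasi-concave} if its value on any segment is at least the smaller of its values at the endpoints. Then all sets $\{f\geq\lambda\}$ and $\{f>\lambda\}$ are convex. In particular, $f$ is Lebesgue measurable and attains its minimum over a polytope at a vertex. For a finite nonempty $X\subseteq\R^q$ we write $\db X:=\conv(X-X)$. This polytope is symmetric about $0$.

A \emph{simplex} is a tuple $\Delta=(v_0,\dots,v_k)$ of affinely independent points of $\Lambda$, where $0\leq k\leq q$. We also regard it as a finite set. Let $c(\Delta)$ be its barycenter and $M_\Delta$ the matrix with columns $v_1-v_0,\dots,v_k-v_0$. Define
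\[
 \Pi(\Delta):=v_0+M_\Delta[-2,2]^k,\qquad \nu(\Delta):=\det(M_\Delta^\intercal M_\Delta)^{1/2}.
\]
For $k=0$ this means $\Pi(\Delta)=\{v_0\}$ and $\nu(\Delta)=1$. The number $\nu(\Delta)$ is $k!$ times the $k$-dimensional volume of $\conv\Delta$. With $\gamma:=q(q+1)$, the definitions give
\begin{align}
 X\subseteq\Pi(\Delta)\quad&\Longrightarrow\quad\db X\subseteq M_\Delta[-4,4]^k,\label{eq:f1}\\
 \|t\|_\infty\leq1/\gamma\quad&\Longrightarrow\quad c(\Delta)+M_\Delta t\in\conv\Delta.\label{eq:f2}
\end{align}

A nonzero $k\times k$ minor of $M_\Delta$ is, up to sign, a determinant whose rows consist of a one and $k$ coordinates of $v_i$, $i=0,\dots,k$. Its absolute value is therefore at least $D^{-k-1}$. The Cauchy--Binet formula and Hadamard's inequality yield $D^{-q-1}\leq\nu(\Delta)\leq(2qD)^q$. We define the \emph{level} of $\Delta$ by
\[
 \lev\Delta:=kH+\big\lfloor\log_2\big(D^{q+1}\nu(\Delta)\big)\big\rfloor,
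 \qquad H:=1+\big\lfloor\log_2\big(D^{q+1}(2qD)^q\big)\big\rfloor.
\]
All levels lie in $\{0,\dots,J-1\}$, where $J:=(q+1)H=O(L)$. A simplex of higher dimension has a higher level.

\begin{proposition}\label{prop:ex}
Let $v\in\Lambda\setminus\Pi(\Delta)$. Then a simplex of higher level arises by appending $v$ to $\Delta$ or by replacing one point of $\Delta$ with $v$.
\end{proposition}
\begin{proof}
If $v$ is not in the affine hull of $\Delta$, append it. Otherwise $v=v_0+M_\Delta t$ with $|t_i|>2$ for some $i$, and replacing $v_i$ with $v$ multiplies $\nu$ by $|t_i|$.
\end{proof}

A \emph{frame} of a nonempty set $X\subseteq\Lambda$ is a simplex $\Delta$ with $\Delta\subseteq X\subseteq\Pi(\Delta)$. Starting from one point of $X$, fewer than $J$ applications of Proposition~\ref{prop:ex} produce a frame.

\section{Problem formulation}\label{sec:form}

Let $S\neq\emptyset$. We write $g$ for the quasi-concave objective handed to the algorithm. It is either $f$ or a perturbation of $f$, and the task is
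\begin{equation}\label{eq:g}
 \min g(Px)\quad\text{s.t.}\quad x\in S.
\end{equation}
The algorithm accesses $g$ only through \emph{comparisons}, that is, by asking whether $g(y)<g(y')$ for rational points $y,y'$. For correctness we assume:
\begin{itemize}
\item[(V)] The minimum of $g$ over $P[S]$ is attained at a vertex of $P[S]$.
\end{itemize}
This is automatic if $P[S]$ is bounded. It also follows from the assumptions of \cite{clw}. These require a pointed polyhedral cone $C$ such that (M) $g$ is $C$-monotone on $P[S]-C$, and (B) $C$ contains the recession cone of $P[S]$. By \cite[Corollary 6]{clw}, the minimum is then attained at a vertex of $P[S]+C$, and such a point is a vertex of $P[S]$. Our algorithm does not need to know $C$.

\begin{proposition}\label{prop:vert}
Every vertex of $P[S]$ belongs to $\Lambda$.
\end{proposition}
\begin{proof}
The preimage in $S$ of a vertex is a nonempty face of $S$. It contains a minimal face, which is the solution set of a subsystem $A'x=b'$. By Cramer's rule, this system has a solution $x'/d$ with integral $x'$ and $d\geq1$, where $d$ and $\|x'\|_\infty$ are at most the product of $1+|a|$ over the entries $a$ of $A$ and $b$. Hence $d\leq D$ and $\|Px'\|_\infty\leq D$.
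\end{proof}

We study two perturbations. Each comes with a parameter $\kappa\geq1$.
\begin{enumerate}[(I)]
\item Let $0<\sigma\leq1$ and $g(y)=f(Ty)$. The entries of $T\in\R^{q\times q}$ are independent, and each is uniform on some interval of length $\sigma$ in $[-2,2]$. We set $\kappa:=1/\sigma$.
\item Let $P[S]$ be bounded and $g(y)=f(y+\xi)$, where $\xi$ is uniform in an axis-parallel cube of side $\sigma>0$. We set $\kappa:=1+\diam_\infty(P[S])/\sigma$.
\end{enumerate}
In Example~\ref{ex:lmp}, model (II) adds a random constant to each factor. Model (I) with $T\geq0$ preserves (M) and (B) for $C=\R^q_+$, so in this example (V) survives the perturbation even if $P[S]$ is unbounded.

\begin{theorem}\label{thm:main}
Let $q$ be fixed and $S\neq\emptyset$.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:main} below is finite for every quasi-concave $g$. It returns an optimal solution of \eqref{eq:g} whenever (V) holds, in particular under (M) and (B).
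\item Let $f\colon\R^q\to\extR$ be any quasi-concave function, let $g$ be drawn according to (I) or (II), and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} makes
\[
 O\big(L^{10q+2}(\kappa/\delta)^{2q}\big)
\]
comparisons, and its number of bit operations is bounded by a polynomial in $L$ and $\kappa/\delta$ that depends on $q$ only.
\end{enumerate}
\end{theorem}

The algorithm is deterministic and is not told $\sigma$, $\delta$, $T$ or $\xi$.

\section{A subdivision algorithm for QCP}\label{sec:alg}

Consider the $4qL$ boxes
\begin{equation}\label{eq:box}
 Q=\{y\in\R^q\mid\|y\|_\infty\leq2r,\ \pm y_i\geq r\},
\end{equation}
where $i\in\{1,\dots,q\}$, $r\in\{2^{-L},2^{-L+1},\dots,2^{L-1}\}$, and either sign is chosen. They cover $\Lambda\setminus\{0\}$. A nonempty set $V=\Lambda\cap P[S]\cap Q$ is called a \emph{piece}.

Pieces are never listed. Instead we use the theorem of Lenstra \cite[Section 5]{lenstra}: for a fixed number of integer variables, a solution of a rational mixed-integer linear system can be found, or its absence established, in polynomial time. The points of $\Lambda\cap P[S]$ are the quotients $p/d$ for which
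\begin{equation}\label{eq:milp}
 Ax\geq db,\quad Px=p,\quad1\leq d\leq D,\quad\|p\|_\infty\leq D,\quad(p,d)\in\Z^{q+1}
\end{equation}
holds with some $x\in\R^n$. For integral $(w,w_0)$, the conditions $w^\intercal y\leq w_0$ and $w^\intercal y>w_0$ on $y=p/d$ read $w^\intercal p\leq w_0d$ and $w^\intercal p\geq w_0d+1$. So we can search in polynomial time for a point of $V$ that satisfies given weak and strict inequalities.

The set $\Pi(\Delta)$ is described by $2q$ inequalities of encoding length $O(L)$. Hence $2q$ searches find a point of $V$ in a given polytope and outside $\Pi(\Delta)$, if there is one. In particular, we can test whether a polytope contains two points of $V$. We can also compute a frame of the part of $V$ in a union of $j$ polytopes by $O(jJ)$ searches.

For a simplex $\Delta=(v_0,\dots,v_k)$ and an integer $N\geq1$, divide $[-2,2]^k$ into $N^k$ closed cubes of side $4/N$. Their images under $t\mapsto v_0+M_\Delta t$ are the \emph{$N$-cells} of $\Delta$.

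\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwFor{Loop}{loop}{}{end}
\caption{Minimization over a piece}\label{alg:piece}
\KwIn{A piece $V$, comparisons for $g$}
\KwOut{A minimizer $\hat y$ of $g$ over $V$}
$\Delta\leftarrow$ a frame of $V$;\quad $\hat y\leftarrow$ a point of $\Delta$;\quad $N\leftarrow1$\;
\Loop{}{
 \ForEach{$N$-cell of $\Delta$ that meets $V$}{
  find a point $v\in V$ in the cell, and set $\hat y\leftarrow v$ if $g(v)<g(\hat y)$\label{line:sample}\;
 }
 call a cell \emph{active} if it contains two points of $V$ and has a vertex $t$ with $g(t)<g(\hat y)$\;
 \lIf{no cell is active}{\Return $\hat y$}
 $\Delta'\leftarrow$ a frame of the set $X'$ of all points of $V$ in active cells\;
 \leIf{$\lev\Delta'<\lev\Delta$}{$\Delta\leftarrow\Delta'$}{$N\leftarrow2N$}
}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Solution of \eqref{eq:g}}\label{alg:main}
\KwIn{$A$, $b$, $P$, comparisons for $g$}
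\KwOut{An optimal solution $x$, provided that (V) holds}
run Algorithm~\ref{alg:piece} on every piece and collect the results\;
add the point $0$ to the collection if $0\in P[S]$\;
\lIf{the collection is empty}{report that (V) fails and stop}
choose a collected point $y$ with least value of $g$, and \Return some $x\in S$ with $Px=y$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Algorithm~\ref{alg:piece} maintains the invariant
\begin{equation}\label{eq:inv}
 g(v)\geq g(\hat y)\quad\text{for all }v\in V\setminus\Pi(\Delta),
\end{equation}
which is void at the start. Indeed, let $v\in V$ lie in an inactive cell. Either $v$ was examined in line~\ref{line:sample}, or all vertices of the cell have value at least $g(\hat y)$. In both cases $g(v)\geq g(\hat y)$. Hence $g\geq g(\hat y)$ on $V\setminus X'$, a set that contains $V\setminus\Pi(\Delta')$. This proves the invariant, and also that $\hat y$ is optimal over $V$ when no cell is active.

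The level drops fewer than $J$ times. In the maximum norm, a cell has diameter at most $8qD/N$, and distinct points of $\Lambda$ have distance at least $D^{-2}$. So no cell is active once $N>8qD^3$. Thus the algorithm is finite, and always
\begin{equation}\label{eq:worst}
 N\leq16qD^3.
\end{equation}
Algorithm~\ref{alg:main} therefore minimizes $g$ over $\Lambda\cap P[S]$. Proposition~\ref{prop:vert} and (V) complete the proof.
\end{proof}

\section{Smoothed analysis of the algorithm}\label{sec:smooth}

It remains to show that $N$ is likely to stay small. We fix a piece $V$ and let $\ell^*<J$ be the highest level of a simplex in $V$. We use the constants
\[
 K:=2\,(q+1)!\,4^q,\qquad\alpha:=\frac1{2\gamma J},\qquad\beta:=\frac\alpha{16qK},\qquad\theta:=\frac{\alpha\beta}{8qJ}.
\]
Note that $1/\theta=O(L^3)$. None of the objects in this section has to be computed.

\subsection{A test polytope}

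For $u\in\R^q$ and $s>0$, define the \emph{height} $h_u$ and the \emph{cap} $V_u(s)$ by
\[
 h_u(y):=u^\intercal y-\min_{v\in V}u^\intercal v,\qquad V_u(s):=\{v\in V\mid h_u(v)\leq s\}.
\]
We construct a polytope that is wide at each of its vertices, relative to the caps of all heights at once.

\begin{proposition}\label{prop:test}
There is a polytope $Z\subseteq\conv V$ with the following property. For each vertex $z$ of $Z$ there is some $u\in\R^q$ such that $h_u$ is injective on $V$ and, for all $s>0$,
\[
 e\in\db{V_u(s)},\quad u^\intercal e\geq\frac s{4K}\qquad\Longrightarrow\qquad z+\theta e\in Z.
\]
\end{proposition}
\begin{proof}
For $k\leq q$, choose a polytope $B_k\subseteq\R^k$ between the Euclidean balls about $0$ of radii $1-\beta^2/32$ and $1$. For a simplex $\Delta$ of dimension $k$ let $E(\Delta):=c(\Delta)+\alpha M_\Delta B_k$. By \eqref{eq:f2}, $E(\Delta)\subseteq\conv\Delta$. We define
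\[
 Z_\ell:=\conv\bigcup\{E(\Delta)\mid\Delta\subseteq V,\ \lev\Delta\geq\ell\},\qquad
 Z:=\frac1{\ell^*+1}\sum_{\ell=0}^{\ell^*}Z_\ell .
\]

Let $z$ be a vertex of $Z$. The vectors $u$ for which $z$ is the unique minimizer of $u^\intercal y$ over $Z$ form a nonempty open set. Choose $u$ in this set such that $h:=h_u$ is injective on $V$. Then $z$ is the average of the unique minimizers $z_\ell$ of $h$ over the sets $Z_\ell$. Each $z_\ell$ lies in $E(\Delta_\ell)$ for some simplex $\Delta_\ell\subseteq V$ of level at least $\ell$. Put $h_\ell:=h(c(\Delta_\ell))$.

Since $h\geq0$ on $V$, every simplex $\Delta=(v_0,\dots,v_k)\subseteq V$ satisfies
\begin{equation}\label{eq:grad}
 \|M_\Delta^\intercal u\|_2\leq\sum_{i=1}^k|h(v_i)-h(v_0)|\leq k\max_ih(v_i)\leq\gamma\,h(c(\Delta)).
\end{equation}
Hence $h(z_\ell)\geq(1-\alpha\gamma)h_\ell$. By the minimality of $z_\ell$,
\begin{equation}\label{eq:nearmin}
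 \Big(1-\frac1{2J}\Big)h_\ell\leq h(c(\Delta))\quad\text{for all }\Delta\subseteq V\text{ with }\lev\Delta\geq\ell.
\end{equation}
Taking for $\Delta$ the point of $V$ of height zero gives $h_0=0$.

Fix $s>0$. If $V_u(s)\not\subseteq\Pi(\Delta_\ell)$, Proposition~\ref{prop:ex} gives a simplex in $V$ of level at least $\ell+1$ whose barycenter has height at most $h_\ell+s$. In this case $\ell<\ell^*$, and \eqref{eq:nearmin} yields $(1-\frac1{2J})h_{\ell+1}\leq h_\ell+s$. So there is a smallest $\ell\leq\ell^*$ with $V_u(s)\subseteq\Pi(\Delta_\ell)$, and it satisfies
\[
 h_\ell\leq\ell s\Big(1-\frac1{2J}\Big)^{-\ell}\leq2Js .
\]

For this $\ell$, let $k$ be the dimension of $\Delta_\ell$, and set $M:=M_{\Delta_\ell}$ and $w:=M^\intercal u$. By \eqref{eq:grad}, $\|w\|_2\leq s/\alpha$. Let $e$ be as in the statement. By \eqref{eq:f1}, $e=4qMt$ for some $t$ with $\|t\|_2\leq1$. We get
\[
 w^\intercal t\geq\frac s{16qK}\geq\beta\|w\|_2.
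\]
In particular $w\neq0$; let $\hat w:=w/\|w\|_2$.

Write $z_\ell=c(\Delta_\ell)+\alpha M\zeta$. The point $\zeta$ minimizes $\hat w^\intercal\zeta$ over $B_k$, so $\hat w^\intercal\zeta\leq-1+\beta^2/32$ and $\|\zeta+\hat w\|_2\leq\beta/4$. Therefore $\zeta^\intercal t\leq-3\beta/4$, and
\[
 \Big\|\zeta+\frac\beta2t\Big\|_2^2\leq1-\frac{3\beta^2}4+\frac{\beta^2}4\leq\Big(1-\frac{\beta^2}{32}\Big)^2 .
\]
Thus $\zeta+\frac\beta2t\in B_k$, which means $z_\ell+\frac{\alpha\beta}{8q}e\in E(\Delta_\ell)\subseteq Z_\ell$. Averaging and using $\ell^*+1\leq J$, we obtain $z+\theta e\in Z$.
\end{proof}

\subsection{Stable objectives}

Let $0<\tau\leq1/4$ and set
\begin{equation}\label{eq:rho}
 \rho:=\frac{\tau\theta}{8K},\qquad\eps:=\frac{\rho^2}{8\gamma}.
\end{equation}
While the incumbent $\hat y$ is not optimal, the set $\{g\geq g(\hat y)\}$ does not contain $V$. For this reason we work with the inner approximations
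\[
 Y_\ell:=\conv\{(1-\rho)v+\rho\,c(\Delta)\mid v\in V,\ \Delta\subseteq V,\ \lev\Delta\geq\ell\}
\]
of $\conv V$. Note that $Y_{\ell^*+1}=\emptyset$. We call $g$ \emph{$\tau$-stable on $V$} if, for each $\ell\in\{0,\dots,\ell^*\}$, there is a vertex $z$ of $Z$ such that
\begin{equation}\label{eq:stable}
 g(y)\geq\min_{Y_\ell}g\quad\text{for all }y\in Y_\ell+\tau(Z-z).
\end{equation}

\begin{proposition}\label{prop:slab}
Let $g$ be quasi-concave and $\tau$-stable on $V$, and let $U=\{g\geq\lambda\}$ for some $\lambda\in\extR$. Let $X\subseteq V$ have at least two points and satisfy
\begin{equation}\label{eq:dense}
 V\subseteq(V\cap U)+\eps\db X .
\end{equation}
Then there is an affine function $h$, nonnegative on $V$, such that $s:=\max_Xh>0$ and
\[
 y+\eps\db X\subseteq U\quad\text{for all }y\in X\text{ with }h(y)\geq s/K .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: choice of a level.} Let $\ell\in\{0,\dots,\ell^*+1\}$ be minimal with $Y_\ell\subseteq U$.

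Suppose that $\ell>0$. Then $(1-\rho)v+\rho\,c(\Delta)\notin U$ for some $v\in V$ and some simplex $\Delta\subseteq V$ of level at least $\ell-1$. By \eqref{eq:dense}, $v=v'+\eps w$ with $v'\in U$ and $w\in\db X$. The point in question is a convex combination of $v'$ and $c(\Delta)+\frac{(1-\rho)\eps}\rho w$. Hence
\begin{equation}\label{eq:bad}
 c(\Delta)+\frac\eps\rho\db X\not\subseteq U.
\end{equation}
If $X\subseteq\Pi(\Delta)$, then \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:dense} give
\[
 c(\Delta)+\frac1{4\gamma}\db X\subseteq\conv\Delta\subseteq\conv(V\cap U)+\eps\db X .
\]
Comparing the support functions of these polytopes, we get
\[
 c(\Delta)+\Big(\frac1{4\gamma}-\eps\Big)\db X\subseteq\conv(V\cap U)\subseteq U.
\]
This contradicts \eqref{eq:bad}, as $\eps+\eps/\rho\leq1/(4\gamma)$. Hence $X\not\subseteq\Pi(\Delta)$. By Proposition~\ref{prop:ex}, the set $X^+:=X\cup\Delta$ contains a simplex $\Gamma$ of level at least $\ell$.

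If $\ell=0$, let $X^+:=X$ and let $\Gamma$ be a single point of $X$. In both cases $\ell\leq\lev\Gamma\leq\ell^*$.

\emph{Step 2: high points have a margin.} By stability, $Y_\ell+\tau(Z-z)\subseteq U$ for some vertex $z$ of $Z$. Take $u$ from Proposition~\ref{prop:test} and set
\[
 h:=h_u,\qquad s:=\max_{X^+}h,\qquad W:=V_u(s)\supseteq X^+.
\]
We have $s>0$, since $h$ is injective on $X$. We claim that
\begin{equation}\label{eq:margin}
 y+\rho\db W\subseteq U\quad\text{for all }y\in W\text{ with }h(y)\geq s/K.
\end{equation}
Let $v^*\in W$ be the point of height zero, and let $w\in\db W$. Define
\[
 y':=y-\frac{\tau\theta}2(y-v^*),\qquad
 w':=\frac{w+y'-c(\Gamma)}2,\qquad
 e:=\frac{y-v^*}2+\frac{w'}{4K}.
\]
Then $y'\in\conv W$ and $w',e\in\db W$. Moreover, $u^\intercal e\geq\frac s{2K}-\frac s{4K}$, so $\theta e\in Z-z$. Since $\tau\theta/(4K)=2\rho$, we obtain
\[
 y+\rho w=\big((1-\rho)y'+\rho\,c(\Gamma)\big)+\tau\theta e\in Y_\ell+\tau(Z-z)\subseteq U.
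\]

\emph{Step 3: the height $s$ is attained on $X$.} Otherwise $\ell>0$, and some point of $\Delta=(v_0,\dots,v_k)$ has height $s$, say $v_j$. For $i\neq j$ write $v_i=v_i'+\eps w_i$ with $v_i'\in U$ and $w_i\in\db X$. For every $w\in\db X$ we have
\[
 c(\Delta)+\frac\eps\rho w=\frac1{k+1}\Big(v_j+\tilde w+\sum_{i\neq j}v_i'\Big),
 \qquad\tilde w:=\frac{(k+1)\eps}\rho w+\eps\sum_{i\neq j}w_i .
\]
As $2(q+1)\eps/\rho\leq\rho$, we have $\tilde w\in\rho\db W$. So $v_j+\tilde w\in U$ by \eqref{eq:margin}, and the displayed average lies in $U$. This contradicts \eqref{eq:bad}.

The assertion now follows from \eqref{eq:margin}, because $\eps\db X\subseteq\rho\db W$.
\end{proof}

\begin{corollary}\label{cor:N}
If $g$ is quasi-concave and $\tau$-stable on $V$, then $N<8q/\eps$ throughout Algorithm~\ref{alg:piece}.
\end{corollary}
\begin{proof}
Consider an iteration with $N\geq4q/\eps$ in which some cell is active. It suffices to show that $\lev\Delta'<\lev\Delta$.

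Let $k$ be the dimension of $\Delta$ and $X:=V\cap\Pi(\Delta)$. Let $U:=\{g\geq g(\hat y)\}$, where $\hat y$ is the incumbent after all cells have been examined. Since $\Delta\subseteq X$, the difference of two points of one cell lies in $\frac{4k}N\db X\subseteq\eps\db X$. The points found in line~\ref{line:sample} belong to $U$, and $V\setminus X\subseteq U$ by \eqref{eq:inv}. Thus \eqref{eq:dense} holds.

Take $h$ and $s$ from Proposition~\ref{prop:slab}. A cell that contains a point $y\in X$ with $h(y)\geq s/K$ lies in $U$ and is inactive. Hence $0\leq h<s/K$ on $X'\supseteq\Delta'$.

As $\Delta'\subseteq\Pi(\Delta)$, the dimension of $\Delta'$ is at most $k$. If it is smaller, we are done. Otherwise, write a point $y\in X$ with $h(y)=s$ as an affine combination $\sum_{i=0}^kt_iv_i'$ of the points of $\Delta'$. Applying $h$ shows that $|t_i|\geq K/(k+1)$ for some $i$. Replacing $v_i'$ with $y$ gives a simplex $\Delta''\subseteq X$ with $\nu(\Delta'')=|t_i|\,\nu(\Delta')$. By \eqref{eq:f1}, $\nu(\Delta'')\leq k!\,4^k\nu(\Delta)$. The choice of $K$ now gives $\nu(\Delta')\leq\nu(\Delta)/2$, so the level drops.
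\end{proof}

\subsection{Perturbed objectives are stable}

Quasi-concave functions may be constant on large sets. We first break such ties in a way that respects convexity.

\begin{proposition}\label{prop:order}
Let $\varphi\colon\R^q\to\extR$ be quasi-concave. There are a measurable function $\psi\colon\R^q\to\R$ and a null set $\mathcal N$ with the following property. Order the points $\xi\in\R^q$ by the lexicographic order $\prec$ of the tuples $(\varphi(\xi),\psi(\xi),\xi_1,\dots,\xi_q)$. If $\xi$ lies strictly between two points $\eta,\eta'\notin\mathcal N$, then $\eta\prec\xi$ or $\eta'\prec\xi$.
\end{proposition}
\begin{proof}
Let $E_\lambda:=\{\varphi>\lambda\}$ and $\psi(\xi):=-\dist(\xi,E_{\varphi(\xi)})$, with the convention $\dist(\cdot,\emptyset):=0$. The set $E_{\varphi(\xi)}$ is the union of the sets $E_\mu$ over all rational $\mu>\varphi(\xi)$, so $\psi$ is measurable. Let $\mathcal N$ be the union of the boundaries of the convex sets $E_\mu$, $\mu\in\mathbb Q$. It is a null set, and $E_\lambda\setminus\mathcal N\subseteq\inter E_\lambda$ for all $\lambda\in\extR$.

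Suppose that $\xi\prec\eta$ and $\xi\prec\eta'$, and let $E:=E_{\varphi(\xi)}$. The convex function $\dist(\cdot,E)$ is no larger at $\eta$ and $\eta'$ than at $\xi$. Hence it takes the same value at all three points. If $\eta\in E$, then $\eta\in\inter E$ and $\eta'$ lies in the closure of $E$. This implies $\xi\in E$, which is false. The same argument shows $\eta'\notin E$. So $\varphi$ and $\psi$ are constant on the three points, and both $\eta$ and $\eta'$ are lexicographically greater than $\xi$. This is impossible for a point $\xi$ between them.
\end{proof}

The next result covers both perturbation models.

\begin{proposition}\label{prop:iso}
Let $f\colon\R^q\to\extR$ be quasi-concave, and let $Y,Z\subseteq\R^q$ be nonempty polytopes. Let
\[
 \pi_\xi(y)=\pi_0(y)+a(y)\,\xi,
\]
where $\pi_0\colon\R^q\to\R^q$ and $a\colon\R^q\to\R$ are affine and $1\leq a\leq2$ on $Y\cup Z$. Let $\Xi$ be an axis-parallel cube of side $\sigma$. Assume that $\|\pi_\xi(z)-o\|_\infty\leq R$ for some $o\in\R^q$ and all $z\in Z$, $\xi\in\Xi$. Let $0<\tau\leq1/4$.

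Then, for all $\xi\in\Xi$ outside a set of volume at most $(2q\tau R/\sigma)\,\sigma^q$, there is a vertex $z$ of $Z$ such that
\[
 f\circ\pi_\xi\geq\min_Yf\circ\pi_\xi\quad\text{on }Y+\tau(Z-z).
\]
\end{proposition}
\begin{proof}
We may assume $2\tau R<\sigma$. The optimal value $\varphi(\xi):=\min_{y\in Y}f(\pi_\xi(y))$ is a minimum of quasi-concave functions of $\xi\in\R^q$, and so it is quasi-concave. Take $\prec$ and $\mathcal N$ from Proposition~\ref{prop:order}.

For a vertex $z$ of $Z$, the map
\[
 \Psi_z(\xi):=\xi-\tau(\pi_\xi(z)-o)
\]
is a homothety with ratio $\omega_z:=1-\tau a(z)\in(0,1)$. It moves the points of $\Xi$ by at most $\tau R$ in each coordinate. Hence $\Psi_z(\Xi)$ contains the cube $\Xi'$ of side $\sigma-2\tau R$ that is concentric with $\Xi$. The inverse $\Phi_z:=\Psi_z^{-1}$ maps $\Xi'$ into $\Xi$ and does not decrease volumes.

Remove the null sets $\Psi_z(\mathcal N)$ from $\Xi'$. Partition the rest into measurable sets $\Xi'_z$ such that, for $\xi'\in\Xi'_z$, the point $\Phi_z(\xi')$ is the $\prec$-least of the points $\Phi_{\bar z}(\xi')$, where $\bar z$ ranges over the vertices of $Z$.

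The images $\Phi_z(\Xi'_z)$ are pairwise disjoint. To see this, suppose that $\xi=\Phi_z(\xi')=\Phi_{\bar z}(\xi'')$ with $\xi'\in\Xi'_z$, $\xi''\in\Xi'_{\bar z}$ and $z\neq\bar z$. Then $\xi'\neq\xi''$, and $\xi$ lies strictly between
\[
 \Phi_{\bar z}(\xi')=\xi+\frac{\xi'-\xi''}{\omega_{\bar z}}
 \qquad\text{and}\qquad
 \Phi_z(\xi'')=\xi-\frac{\xi'-\xi''}{\omega_z}.
\]
Both points lie outside $\mathcal N$ and come after $\xi$ in the order $\prec$, contrary to Proposition~\ref{prop:order}. The union of the images therefore has volume at least
\[
 (\sigma-2\tau R)^q\geq(1-2q\tau R/\sigma)\,\sigma^q .
\]

Now let $\xi=\Phi_z(\xi')$ with $\xi'\in\Xi'_z$. Let $\bar z$ be a vertex of $Z$ and put $w:=\tau(\pi_\xi(\bar z)-\pi_\xi(z))$. Then $\xi'=\Psi_{\bar z}(\xi)+w$, so $\Phi_{\bar z}(\xi')=\xi+w/\omega_{\bar z}$. By the choice of $z$, the value of $\varphi$ at this point is at least $\varphi(\xi)$. For $y\in Y$ we have $0<1/a(y)\leq1\leq1/\omega_{\bar z}$. So $\eta:=\xi+w/a(y)$ satisfies $\varphi(\eta)\geq\varphi(\xi)$ by quasi-concavity. Consequently,
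\[
 f\big(\pi_\xi(y+\tau(\bar z-z))\big)=f(\pi_\xi(y)+w)=f(\pi_\eta(y))\geq\varphi(\eta)\geq\varphi(\xi).
\]
Since $f\circ\pi_\xi$ is quasi-concave, this inequality extends from the vertices $\bar z$ to all of $Z$.
\end{proof}

\subsection{The running time}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Set $\tau:=\delta/(32q^3LJ\kappa)$. By \eqref{eq:rho}, $1/\rho=O(L^5\kappa/\delta)$ and $1/\eps=O(L^{10}(\kappa/\delta)^2)$.

Fix a piece $V$, with $i$, $r$ and the sign as in \eqref{eq:box}. The polytopes $Z$ and $Y_\ell$ lie in $\conv V$ and do not depend on the perturbation. We check that Proposition~\ref{prop:iso} applies to $Y=Y_\ell$ with $R=4q\kappa\sigma$.

In model (I), fix all columns of $T$ except the $i$-th column $T_i$. Put
\[
 \xi:=\pm T_i,\qquad a(y):=\pm\frac{y_i}r,\qquad\pi_0(y):=\frac1r\sum_{j\neq i}y_jT_j,\qquad o:=0.
\]
Then $\pi_\xi(y)=Ty/r$. On the box \eqref{eq:box} we have $1\leq a\leq2$ and $\|\pi_\xi(y)\|_\infty\leq4q=R$. The objective $g$ is the composition of the quasi-concave function $f(r\,\cdot)$ with $\pi_\xi$.

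In model (II), take $a\equiv1$, $\pi_0(y)=y$ and any $o\in P[S]+\Xi$. Then $\|\pi_\xi(z)-o\|_\infty\leq\kappa\sigma\leq R$.

In both cases, a union bound over the at most $J$ values of $\ell$ shows that $g$ is $\tau$-stable on $V$ for all $\xi$ outside a set of probability at most $8q^2J\kappa\tau=\delta/(4qL)$.

Consider the event that $N$ reaches $8q/\eps$ in the run on $V$. It is determined by finitely many comparisons. For fixed $y$, the value $g(y)$ is a quasi-concave function of the whole perturbation, so the event is measurable. By Corollary~\ref{cor:N}, together with Fubini's theorem in model (I), its probability is at most $\delta/(4qL)$. Hence, with probability at least $1-\delta$, we have $N<8q/\eps$ in the runs on all pieces.

An iteration needs $O(N^q)$ comparisons and $O(JN^q)$ searches of type \eqref{eq:milp}. Each search has encoding length polynomial in $L+\log N$. A run has at most $J$ iterations that do not double $N$, and the cost bounds for the other iterations form a geometric series. Summing over the at most $4qL$ pieces, we get $O(L^2\eps^{-q})$ comparisons and $O(L^3\eps^{-q})$ searches. All remaining computations involve rational numbers of length polynomial in $L+\log N$; for the levels, note that $\nu(\Delta)^2$ is rational. This proves the claim.
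\end{proof}

For algebraic objectives, a few random bits can replace the continuous distribution.

\begin{corollary}\label{cor:bits}
Let the quasi-concave function $f$ be a polynomial of degree at most $k$ on a polyhedron given by at most $k$ inequalities, and $-\infty$ elsewhere. There is a constant $c=c(q,k)$ such that the following holds for every integer $B\geq cL$. Divide the range of each entry of $T$ or $\xi$ into $2^B$ equal intervals, and round the entry down to the left endpoint of its interval. Then the bounds of Theorem~\ref{thm:main}(b) hold for the rounded perturbation with probability at least $1-2\delta$.
\end{corollary}
\begin{proof}
If $\delta\leq D^{-2}$, then $8q/\eps>16qD^3$, and the bounds always hold by \eqref{eq:worst}. So let $\delta>D^{-2}$.

By \eqref{eq:worst}, all points that can ever be compared belong to a fixed set of $2^{O(L)}$ points. The run is therefore determined by the signs of $2^{O(L)}$ nonzero polynomials of bounded degree in the perturbation, with constants depending on $q$ and $k$. Rescale the range of the perturbation to the unit cube. By \cite{wongkew}, the points of this cube within distance $t$ of the zero set of such a polynomial have volume $O(t)$. Hence rounding changes the run with probability at most $2^{O(L)-B}$. For large $c$ this is at most $D^{-2}<\delta$.
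\end{proof}

For rational data, the comparisons in Corollary~\ref{cor:bits} take polynomial time. So linear multiplicative programs and concave quadratic programs of fixed rank have polynomial smoothed complexity in the Turing model.

\section{A lower bound}\label{sec:lower}

We use a rational version, due to Kocuk \cite[Section 3.3]{kocuk}, of the approximation of the second-order cone by Ben-Tal and Nemirovski \cite{btn}. For fixed $q$ and $0<\sigma<1/4$, it gives a polytope between the Euclidean balls about $0$ of radii $1$ and $1+\sigma$ in $\R^q$. This polytope is the coordinate projection of a system with $O(\log(1/\sigma))$ variables and inequalities, whose coefficients are integers of absolute value $O(1/\sigma)$.

\begin{proposition}\label{prop:lower}
Let $q\geq2$ and $0<\sigma\leq1/(8q)$. There is an instance with $L=O(\log^3(1/\sigma))$ and $f(y)=-\|y\|_2$ with the following property. Consider a deterministic algorithm that accesses the objective through function values and is correct for all quasi-concave objectives satisfying (V). For every $T$ such that $T-I$ has entries in $[0,\sigma]$, it needs $\Omega(\sigma^{-(q-1)/2})$ values of $g(y)=f(Ty)$.
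\end{proposition}
\begin{proof}
Let $P[S]$ be the polytope just described. Let $E$ consist of the evaluated points and the image $\hat y$ of the returned solution. For $\lambda\in g(E)$ put $Q_\lambda:=\conv\{e\in E\mid g(e)\geq\lambda\}$. Define $\tilde g(y)$ as the largest $\lambda\in g(E)$ with $y\in Q_\lambda$, and as $-\infty$ if there is none.

The function $\tilde g$ is quasi-concave and agrees with $g$ on $E$. So the algorithm returns the same solution for $\tilde g$. Its correctness implies $P[S]\subseteq Q_{g(\hat y)}$.

Every vertex $e$ of $Q_{g(\hat y)}$ satisfies
\[
 (1-q\sigma)\|e\|_2\leq\|Te\|_2\leq\|T\hat y\|_2\leq(1+q\sigma)(1+\sigma),
\]
so $\|e\|_2\leq1+O(\sigma)$. Since $Q_{g(\hat y)}$ contains the unit ball, the caps $\{w\mid\|w\|_2=1,\ w^\intercal e\geq1\}$ cover the unit sphere. Each has angular radius $O(\sqrt\sigma)$. Comparing surface measures gives $|E|=\Omega(\sigma^{-(q-1)/2})$.
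\end{proof}

For $q\geq2$, the exponent of $1/\sigma$ in Theorem~\ref{thm:main}(b) is thus optimal up to an absolute constant factor. The case $T=I$ shows that, without perturbation, no such algorithm gets by with a number of function values polynomial in $L$.

\section{Conclusion}

For rational data, the guarantee of \cite{clw} that \eqref{qcp} can be solved in finitely many steps is strengthened to smoothed polynomial time for every fixed rank. No assumption on the objective or the polyhedron is added. In contrast to \cite{gr,ms}, the solution of the perturbed problem is exact. In contrast to \cite{kn}, the polyhedron need not have small integer vertices, and only $q^2$ random numbers are used, or $q$ in model (II).

Our theorem bounds the tail of the running time and not its expectation, and our perturbation differs from that of \cite{kn}. So it does not imply the bound of \cite{kn} for integral polytopes. The algorithm is designed for the proof and has not been tested numerically. We leave open whether expected polynomial time is possible, and whether the Benson-type algorithms of \cite{clw} themselves satisfy a smoothed polynomial bound.

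\end{document}
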